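# Pure Dynamic Programming for the Knapsack Problem with Conflict Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard dynamic programs for the knapsack problem with a conflict graph are quadratic in the total profit $P$. We determine the cost of avoiding this square for *pure* dynamic programs, i.e. $(\min,+)$ circuits in the item weights. For trees with $n$ vertices, size $O(n^\theta P)$ suffices, where $\theta=\log_2\frac{1+\sqrt{17}}2\approx1.357$, and this exponent is optimal. For treewidth $k$ the optimal factor in front of $P$ is $n^{\Theta(k)}$. For chordal graphs, size $n^{O(1)}P^{2-\delta}$ is impossible for every $\delta>0$. Finally, if a graph class has bounded degree or is closed under replacing vertices by cliques, then size $n^{O(1)}P^{2-\delta}$ is attainable only if size $n^{O(1)}P$ is. For bounded degree this happens exactly when the pathwidth is $O(\log n)$. The lower bounds are unconditional, but concern pure dynamic programs only.

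## 1 Introduction

In the *knapsack problem with conflict graph* (KCG) we are given $n$ items with positive integer profits $p_j$ and nonnegative weights $w_j$, a capacity $c$, and a graph $G=(V,E)$ on the items. The task is

$$\max\Big\{\sum_j p_jx_j \;\Big|\; \sum_j w_jx_j\le c,\quad x_i+x_j\le1\ \ \forall\,(i,j)\in E,\quad x\in\{0,1\}^n\Big\}.$$

Let $P=\sum_jp_j$. Without conflicts, dynamic programming takes $O(nP)$ time. Pferschy and Schauer [9] obtained $O(nP^2)$ for bounded treewidth and $O((n+|E|)P^2)$ for chordal graphs, and treated further classes in [10]. The square arises whenever the arrays of two subtrees are merged. We ask whether a dynamic program can avoid it, and at what price in $n$.

For an attainable target profit $d$ put

$$z_d(w)=\min\{w(S)\mid S\text{ independent in }G,\ p(S)\ge d\}.$$

The optimum of KCG is the largest $d$ with $z_d(w)\le c$. A *pure dynamic program* (cf. [5]), or *program* for short, is a circuit that computes $z_d(w)$ for all $w\ge0$ from the weights and real constants, using binary $\min$ and $+$ gates. It may depend arbitrarily on $G$, $p$ and $d$. Its *size* is the number of gates, inputs included. The recursions of [9] have this form once capacity tests are dropped and each weight is added only once. A size bound for a graph class refers to all its graphs, profits and targets.

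Our results in this model are as follows.

- Trees admit size $O(n^\theta P)$ with $\theta=\log_2\frac{1+\sqrt{17}}2$, which is optimal in the worst case up to powers of $\log n$ (Theorems 1 and 3).
- Linear dependence on $P$ costs a factor $n^{\Theta(k)}$ for treewidth $k$ and $n^{\Theta(\log n)}$ for chordal graphs. With a polynomial factor, the exponent 2 of [9] is optimal for chordal graphs (Theorems 3 and 4).
- For classes of bounded degree, and for classes closed under replacing vertices by cliques, the best exponent of $P$ never lies strictly between 1 and 2 (Theorem 5).

The closest algorithmic work is by Kumabe, Maehara and Sin'ya [8]. They pass an array through the subtrees instead of merging, and reach $O(n^{\log_23}P)=O(n^{1.585}P)$ on trees. Our algorithm uses their idea with a different decomposition.

Lower bounds for pure dynamic programs were proved by Korhonen [7] for the independent set problem and by Kluk and Nederlof [6] for connectivity problems. Neither involves a knapsack constraint. We adopt from [7] the use of separations and random independent sets, and from Jerrum and Snir [4] the normal form and the weighted counting of gates. Razgon [11] proved an $n^{\Omega(k)}$ bound for read-once branching programs using matchings in thickened binary trees; see also [3]. Branching programs cannot merge at all, whereas our programs can, and we choose the profits so as to make merging expensive. We are not aware of earlier lower bounds of this kind for KCG.

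The restriction to pure programs matters. For polynomially bounded integer weights, two arrays can be merged in truly subquadratic time by the algorithm of Alman and Vassilevska Williams [1], which lies outside the model.

## 2 Trees as Conflict Graphs

### 2.1 Algorithm AlgPath

Each vertex has state 1 (packed) or 0. We replace every vertex of degree greater than three by a path of copies, one per incident edge. The new edges demand equal states, and only one copy carries the profit and weight. The resulting tree has maximum degree three and at most $2n$ vertices.

The algorithm receives a subtree $C$, whose outside neighbours have fixed states, and an array $A$ indexed by $0,\dots,P$. It returns the array $d\mapsto\min_S\{A(d-p(S))+w(S)\}$, where $S$ ranges over the selections in $C$ that are feasible together with the fixed states. Entries with negative index are $\infty$.

**Algorithm 1** AlgPath$(C,A)$

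```
choose a path v_1,...,v_l in C
for i = 1,...,l and x in {0,1}:
    if i = 1: A[i,x] = A
    else:     A[i,x] = min{ A[i-1,y] | state y of v_(i-1) allows state x of v_i }
    if a neighbour of v_i outside C forbids x: A[i,x] = infinity
    if x = 1: shift A[i,x] by p(v_i) and add w(v_i) to all entries
    for each component C' of C - {v_1,...,v_l} adjacent to v_i:
        A[i,x] = AlgPath(C', A[i,x]), with v_i fixed to state x
return min{ A[l,0], A[l,1] }
```

By induction, $A[i,x]$ accounts for $v_1,\dots,v_i$ and their attached components, with $v_i$ in state $x$. Hence a call on the whole tree with $A=(0,\infty,\dots,\infty)$ solves KCG. A vertex on a path at recursion depth $j$ is processed $2^j$ times, each time with $O(P)$ operations.

### 2.2 Choosing the Paths

A *labeling* assigns an integer level $\ell(v)\ge0$ to each vertex so that, in every subtree, the vertices of minimum level lie on a common path. Its *cost* is $\sum_v2^{\ell(v)}$. If AlgPath always chooses such a path, then $v$ is processed at depth at most $\ell(v)$, and the number of operations is $O(P)$ times the cost. A labeling of a rooted tree is *rooted* if its vertices of level 0 lie on a path starting at the root.

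Let $\beta=(1+\sqrt{17})/4$, so that $2^\theta=2\beta$ and $2\beta^2=\beta+2$. Define

$$\psi(\tau)=4\beta+(2-\beta)\tau\quad(0\le\tau\le\tfrac{12}5),\qquad\psi(4)=2(\beta+3).$$

Note that $\psi(1)2^{-\theta}=\beta+1$.

**Lemma 1** *Let $\frac12\ge x\ge y\ge z\ge0$ and $x+y+z=1$. Put $(\tau,\tau')=(\frac85,\frac{12}5)$ if $z\ge\frac15$, and $(\tau,\tau')=(0,4)$ otherwise. Then*

$$\psi(1)x^\theta+\psi(\tau)y^\theta+\psi(\tau')z^\theta\le\beta+3.$$

**Proof:** In each case the left side is convex, so it suffices to evaluate it at the corners of the corresponding polygon. We have $\beta+3>4.28$ and the following values.

| $(x,y,z)$ | case $(\frac85,\frac{12}5)$ | case $(0,4)$ |
|---|---|---|
| $(\frac12,\frac14,\frac14)$ | $=\beta+3$ | |
| $(\frac13,\frac13,\frac13)$ | $<4.271$ | |
| $(\frac12,\frac3{10},\frac15)$ | $<4.277$ | $<4.245$ |
| $(\frac25,\frac25,\frac15)$ | $<4.266$ | $<4.127$ |
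| $(\frac12,\frac12,0)$ | | $=\beta+3$ |

The equalities follow from $\psi(\frac85)+\psi(\frac{12}5)=8\beta^2$ and $\psi(0)=4\beta$. □

**Lemma 2** *For an $n$-vertex tree of maximum degree at most three, with a root of degree at most two, one can find in $O(n^{2.2})$ time a labeling of cost $a$ and a rooted labeling of cost $b$ such that*

$$a\le b,\qquad b\le\beta n^\theta,\qquad b+3a\le(\beta+3)n^\theta. \tag{1}$$

**Proof:** We use induction, the cases $n\le1$ being clear. Deleting a vertex $v$ leaves up to three *branches*, each rooted at its neighbour of $v$. Missing branches count as empty. Their sizes $n_i$ and costs $a_i,b_i$ satisfy

$$(4-\tau)b_i+2\tau a_i\le\psi(\tau)n_i^\theta. \tag{2}$$

For $\tau\le\frac{12}5$ write the left side as $\frac{2\tau}3(b_i+3a_i)+(4-\frac{5\tau}3)b_i$. For $\tau=4$ use $8a_i\le2(b_i+3a_i)$.

Give $v$ level 0. Each branch is either *kept*, using its rooted labeling at cost $b_i$, or *raised*, using its other labeling increased by one at cost $2a_i$. The result is a labeling if at most two branches are kept. It is rooted if only one branch is kept and that branch does not contain the root. We try two choices of $v$.

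*The root.* Let $n_1\ge n_2$ be the sizes of its two branches. Lemma 1, applied to $(\frac12,\frac{n_1}{2n-2},\frac{n_2}{2n-2})$, gives $\tau_1+\tau_2=4$ with

$$\psi(\tau_1)n_1^\theta+\psi(\tau_2)n_2^\theta\le4\beta(n-1)^\theta.$$

Raise exactly one branch, namely branch $i$ with probability $\tau_i/4$. By (2) the expected cost is at most $1+\beta(n-1)^\theta\le\beta n^\theta$. So one of the two rooted labelings meets the second bound of (1).

*A centroid.* Here $n_0,n_1,n_2\le n/2$, and branch 0 either contains the root or, if $v$ is the root, is empty. For a rooted labeling we raise branch 0 and one further branch. For the other labeling we raise one branch. If these choices are random, the expectation of $b+3a$ is

$$4+\sum_i\big((4-\tau_i)b_i+2\tau_ia_i\big),\qquad(\tau_0,\tau_1,\tau_2)=(1,t,1-t)+3(s_0,s_1,s_2),$$

where $(t,1-t)$ and $(s_0,s_1,s_2)$ are the two distributions. Every nonnegative vector $\tau$ with sum 5 and $1\le\tau_0\le4$ has this form, with $t=\tau_1/(\tau_1+\tau_2)$.

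Increase a smallest $n_i$ by one. The new sizes $n_i'$ sum to $n$ and are still at most $n/2$. In order of decreasing size, give the branches the values $(1,\frac85,\frac{12}5)$ or $(1,0,4)$ prescribed by Lemma 1. If this would make $\tau_0=0$, use $(0,1,4)$ instead, which does not increase $\sum_i\psi(\tau_i)(n_i')^\theta$. Since $\psi\ge4$, the expectation is at most

$$4+\sum_i\psi(\tau_i)n_i^\theta\le\sum_i\psi(\tau_i)(n_i')^\theta\le(\beta+3)n^\theta.$$

We return the cheapest rooted labeling found and the cheapest labeling overall. They satisfy (1).

*Time Complexity.* If $n_1>\frac35(n-1)$ in the root step, then $\tau_1=0$. In that case only the second bound of (1) is needed for branch 1, so only the root step is repeated there. Thus the root step leads to full recursive calls on disjoint subtrees of size at most $\frac35n$, and the centroid step to calls on disjoint subtrees of size at most $\frac12n$. The remaining work is $O(n)$, and $(\frac35)^{1.2}+(\frac12)^{1.2}<1$ gives the bound. □

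Since $P\ge n$, we obtain:

**Theorem 1** *KCG on trees can be solved in $O(n^\theta P)$ time by a pure dynamic program.* □

## 3 Lower Bounds

### 3.1 Definitions

Every gate *produces* a family of multisets of items. The input $w_j$ produces $\{j\}$ and a constant produces $\emptyset$. A min gate produces everything produced by its inputs. A $+$ gate produces all sums of one multiset from each input.

**Lemma 3** *Suppose some independent set has profit exactly $d$. Then a program for $z_d$ can be pruned so that all sets produced at any one gate have equal profit, and the output produces exactly the independent sets of profit $d$.*

**Proof:** Since $z_d(tw)=tz_d(w)$, letting $t\to\infty$ shows that the constants can be replaced by 0. The output value is then the least weight of a multiset produced there.

Give weight 0 to the items of such a multiset and weight 1 to all others. This shows that the multiset contains an independent set of profit at least $d$. So its profit is at least $d$, with equality only if it is itself an independent set. Conversely, let $S$ be independent with $p(S)=d$. Weight 1 on $S$ and $n+1$ elsewhere shows that $S$ is produced.

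Now delete, at each min gate, any incoming wire whose least produced profit exceeds that of the other wire. Each gate retains exactly its multisets of least profit. Finally delete the gates with no path to the output. □

From now on programs are pruned. A *context* of a gate $g$ is obtained by following a path from $g$ to the output and collecting, at each subsequent $+$ gate, a set produced by the other input. Let $X_g$ be the union of the sets produced at $g$, and $Y_g$ the union of its contexts. Moving from a gate to one of its inputs can only shrink $X_g$ and enlarge $Y_g$.

A *separation* is a triple of disjoint vertex sets with no edges between different sets. It *omits* the vertices outside their union. Any set produced at $g$, added to any context of $g$, gives an independent set. Hence a program of size $s$ has the following separations, at most $3s$ in total:

- $(X_g,\emptyset,Y_g)$ for each gate $g$;
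- $(X_{g'},X_{g''},Y_g)$ for each $+$ gate $g$ with inputs $g',g''$;
- $(X_{g'},\emptyset,Y_g)$ for each wire from $g'$ into a min gate $g$.

For each set $S$ produced at the output we fix a *derivation*. This is a tree that produces $S$, descending from the output into one input of each min gate and both inputs of each $+$ gate. It *meets* the separations of its gates and wires.

By Lemma 3, each separation of the program prescribes a profit for each of its three parts. We say that $S$ *fits* the separation if $S$ contains no omitted vertex and its intersections with the three sets have the prescribed profits. Every set fits all separations met by its derivation.

### 3.2 The General Bound

Let $B_h$ be the complete binary tree of height $h$. For $q\ge2$ put $\lambda=\lambda(q)=(1+\sqrt{1+8q})/2$, so that $\lambda^2=\lambda+2q$. The next proof uses the removal of a path, familiar from the pathwidth of trees [2].

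**Lemma 4** *Let $\emptyset=U_0\subseteq\dots\subseteq U_l=V(B_h)$, where each step adds at most $2^\kappa$ nodes for an integer $1\le\kappa\le h$. Let $\nu_i$ be the largest size of a matching of edges leaving $U_i$. Then $\sum_{i:\nu_i>0}q^{\nu_i}\ge\lambda^{h-\kappa}$.*

**Proof:** Let $\varphi_j$ be the minimum of the sum over all such chains in $B_j$, and $\Phi_j=\varphi_0+\dots+\varphi_j$. We have $q^{x+y}\ge q^x+q^y$ for $x,y\ge1$. So the sum for a tree is at least the total of the sums for the induced chains on disjoint subtrees. In particular $\varphi_{j+1}\ge2\varphi_j$.

In $B_j$, join a node added first to a node added last, and extend this path to a path between two leaves. An edge of the path leaves every nonempty proper $U_i$. Hence the subtrees disjoint from the path contribute with an extra factor $q$. If the top node of the path has height $a$, these subtrees include two of each height $0,\dots,a-2$ and one of each height $a,\dots,j-1$. Using $\varphi_i\ge2\varphi_{i-1}$ for the latter gives $\varphi_j\ge2q\Phi_{j-2}$, i.e.

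$$\Phi_j\ge\Phi_{j-1}+2q\Phi_{j-2}.$$

As $B_\kappa$ cannot be added in one step, $\Phi_\kappa\ge q\ge2$ and $\Phi_{\kappa+1}\ge3q\ge2\lambda$. Thus $\varphi_h\ge\Phi_h/2\ge\lambda^{h-\kappa}$. □

Fix integers $h$, $q\ge2$ and $1/\rho\ge2$, and a power of two $Q>2^h$. Put $m=4\log_2(Q)/\rho$ and assume $2^h\ge14m$. Let $B$ be the forest of $50m$ copies of $B_h$. We call its vertices *nodes*.

A *frame* is a graph $H$ on at most $Q$ vertices, equipped with a random independent set $S_0$, disjoint vertex sets $K_u$ for the nodes $u$, and vertex sets $L_e$ for the edges $e$ of $B$. It also has a rule, depending only on $X\cap K_u$, that says when a set $X$ *captures* $u$. A separation *breaks* an edge of $B$ unless one of its sets captures both ends. We require:

1. A set capturing $u$ meets $K_u$, and its supersets capture $u$. No two sets of a separation capture the same node.
2. Each node $u$ is *free*, meaning $S_0\cap K_u=\emptyset$, with probability $\rho$.
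3. If a separation breaks $e$, then $S_0\cap L_e$ avoids the omitted vertices with probability at most $(1+1/m)/q$.
4. For every matching in $B$, the random sets $S_0\cap L_e$ for its edges and $S_0\cap K_u$ for the unmatched nodes are mutually independent.

The instance $G$ is built as follows. The vertices of $H$ get profit 1. At each node $u$ we add *counters*, which are items of profits $1,2,4,\dots,Q_u/2$, each with neighbourhood $K_u$. Here $Q_u=Q$ for the roots of $B$ and $Q_u=Q/2^h$ otherwise. Then $Q\le P\le200mQ$.

**Theorem 2** *For some target $d$, every program for this instance has size*

$$\Omega\left(\frac Qm\,\min\left\{\frac Q{8^h},\ \Big(\frac{2^h}{14m}\Big)^{\log_2\lambda}\right\}\right),$$

*with an absolute implied constant.*

**Proof:** Let $S$ consist of $S_0$ and a uniformly random subset of the counters at free nodes. This set is independent. Let $d$ be the most likely value of $p(S)$. Conditioning on $p(S)=d$ multiplies probabilities by at most $P+1=O(mQ)$.

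We use two facts about the unconditioned distribution.

(a) Among any $m-1$ given nodes one is free, except with probability $(1-\rho)^{m-1}\le Q^{-3}$.

(b) Fix $S_0$ and a separation of the program, and take free nodes captured by different sets of the separation. Then $S$ fits with probability at most the product of the values $1/Q_u$ of these nodes.

To see (b), note that each counter at such a node lies in the capturing set or is omitted. Once all other counters are decided, the prescribed profits therefore determine the choices at these nodes.

*Bad separations.* Call a separation *bad* if it breaks at least $3m$ edges, or if each of its three sets captures at least $m$ nodes. In the first case $m$ broken edges form a matching, because $B$ is 3-edge-colourable. By properties 3 and 4, $S$ then fits with probability at most $3\cdot2^{-m}\le3Q^{-3}$. In the second case (a) and (b) give the bound $(3+8^h)Q^{-3}$.

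So either the size is $s=\Omega(Q^2/(m8^h))$ and we are done, or, with conditional probability at least $\frac12$, the derivation of $S$ meets no bad separation. Consider such a derivation. Each of its separations leaves fewer than $6m$ nodes uncaptured, since every uncaptured node is an end of a broken edge.

*A chain with small steps.* Let $U_g$ be the set of nodes captured by $X_g$, and $r_g$ the number of roots among them. Descend from the output, choosing at each $+$ gate an input with larger $r_g$. For a step from $g$ to $g'$, with separation $(X_{g'},X'',Y_g)$,

$$\text{each node of }U_g\setminus U_{g'}\text{ is captured by }X''\text{ or is uncaptured.} \tag{3}$$

Indeed, $Y_g$ captures no node of $U_g$. It follows that $r_g\le2r_{g'}+6m$.

At the output $r_g>44m$, and at an input $r_g\le1$. Let $g_1,\dots,g_l$ be the part of the descent from the first gate with $r_g\le43m$ to the last gate with $r_g\ge m$. Then $r_{g_1}>18m$ and $r_{g_l}<8m$. Moreover, both $X_{g_i}$ and $Y_{g_i}$ capture at least $m$ roots for every $i$. Since no separation met is bad, $X''$ captures fewer than $m$ nodes in each step between these gates. By (3), each such step removes fewer than $7m$ nodes from $U_g$.

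More than $10m$ roots lie in $U_{g_1}\setminus U_{g_l}$. Fewer than $6m$ trees of $B$ contain an edge broken by $(X_g,\emptyset,Y_g)$ for $g=g_1$ or $g=g_l$. Hence some tree $C$ of $B$ is contained in $U_{g_1}$ and disjoint from $U_{g_l}$. Let $\nu_i$ be the size of a largest matching of edges of $C$ leaving $U_{g_i}$. Lemma 4 with $\kappa=\lceil\log_27m\rceil$ yields

$$\sum_iq^{\nu_i}\ge\big(2^h/(14m)\big)^{\log_2\lambda}. \tag{4}$$

*Counting gates.* Let $\pi(g)$ be the conditional probability that the derivation of the random set contains $g$. The matching chosen for $g_i$ consists of broken edges, so $\nu_i<3m$. Each of $X_{g_i}$ and $Y_{g_i}$ captures at least $m-1$ roots outside $C$. Properties 3 and 4, together with (a) and (b), give

$$\pi(g_i)\le(P+1)\cdot27q^{-\nu_i}\,(2Q^{-3}+Q^{-2})=O(mq^{-\nu_i}/Q).$$

Sum $1/\pi(g)$ over the distinct gates of a derivation. The conditional expectation of this sum is the number of gates with $\pi(g)>0$, which is at most $s$. With probability at least $\frac12$ the sum is $\Omega(Q/m)$ times the right side of (4). □

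To make $H$ connected, we may join one new vertex, never in $S_0$, to one vertex of each component. This preserves the four properties, chordality and any treewidth bound $k\ge1$.

## 4 Graphs of Bounded Treewidth

The recursion of [8] gives size $O(n^{k+2}P)$ for fixed treewidth $k$. Choose a bag whose removal leaves components with at most half of the vertices. For each of its at most $2^{k+1}$ independent subsets, pack that subset, bar its neighbours, and pass the array through the components recursively. Then take the minimum. Each vertex is handled at most $(2^{k+1})^{1+\log_2n}$ times.

For the lower bound let $\theta_k=\log_2\lambda(2^{\lceil k/4\rceil})$. Then $\theta_1=\theta$ and $\theta_k>k/8$. A tilde hides powers of $\log n$.

**Theorem 3** *For all fixed $k\ge1$ and $\gamma\ge2$ there are arbitrarily large instances with a connected conflict graph of treewidth at most $k$ and $P=\tilde\Theta(n^\gamma)$ for which every program has size*

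$$\tilde\Omega\big(\min\{P^2/n^3,\ n^{\theta_k}P\}\big).$$

*In particular, there are trees with $P=\tilde\Theta(n^5)$ that require size $\tilde\Omega(n^\theta P)$.*

**Proof:** Put $t=\lceil k/2\rceil$, $q=2^{\lceil t/2\rceil}$, $\rho=2^{-t}$, $Q=2^{\lceil\gamma h\rceil}$ and $l=2tm$, with $h$ large. Each $K_u$ consists of $t$ nonadjacent vertices. A set captures $u$ if it contains more than half of them. For each edge $e=uv$ of $B$, join every vertex of $K_u$ to every vertex of $K_v$ by a new path with $l$ inner vertices. Let $L_e$ be the vertex set of these paths, ends included.

Each vertex of each $K_u$ belongs to $S_0$ independently with probability $\frac12$. On each path choose one inner vertex uniformly and independently, and leave it unpacked. From each end of the path up to the chosen vertex, exclusive, packed and unpacked vertices alternate. Then $S_0$ is independent, properties 1, 2 and 4 hold, and each path vertex is unpacked with probability at most $(1+1/l)/2$.

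Let a separation break $e=uv$, and call a path of $L_e$ *hit* if it contains an omitted vertex. Suppose there were no $\lceil t/2\rceil$ disjoint hit paths. By König's theorem, fewer than $t/2$ vertices of $K_u\cup K_v$ would cover all hit paths. The other vertices of $K_u\cup K_v$ would be connected by paths that are not hit. They would thus lie in one set of the separation, which would capture both $u$ and $v$, a contradiction.

Disjoint paths behave independently. Hence the probability in property 3 is at most $(1+1/l)^t/q\le(1+1/m)/q$.

For $t=1$ the connected instance is a tree. For $t\ge2$ the bags $K_u$ and $K_u\cup K_v$, with bags of size 3 for the paths and $t+1$ for the counters, show that the treewidth is at most $2t-1\le k$. Finally $m=\Theta(h)$, $n=\Theta(h^22^h)\le Q$ and $P=\Theta(hQ)$, so Theorem 2 gives the claim. □

**Remark.** For large $k$ and $\gamma=k/8$ the bound is $\tilde\Omega(P^{2-24/k})$. This rules out programs of size $f(k)\,n^{o(k)}P^{2-\delta}$ for every function $f$ and every fixed $\delta>0$.

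## 5 Chordal Graphs as Conflict Graphs

In a chordal graph the bags can be chosen as cliques, which have at most $n+1$ independent subsets. The recursion of Section 4 then has size $n^{O(\log n)}P$. We show that neither this bound nor the quadratic bound of [9] can be substantially improved.

**Theorem 4** *There are arbitrarily large instances with a connected chordal conflict graph and $P=n^{\Theta(\log n)}$ for which every program has size $\Omega(P^2/n^3)$. Hence chordal graphs do not admit programs of size $n^{o(\log n)}P^{2-\delta}$ for any fixed $\delta>0$.*

**Proof:** Let $h$ be large and even, $q=1/\rho=2^{h/2}$ and $Q=2^{\lfloor h^2/9\rfloor}$. Each $K_u=\{u_1,\dots,u_{q-1}\}$ is a clique, and a set captures $u$ if it meets $K_u$. For each edge $e=uv$ add a clique $\{e_{ij}\mid0\le i,j<q\}$. Join $e_{ij}$ to all $u_{i'}$ with $i'>i$ and to all $v_{j'}$ with $j'>j$. Let $L_e$ be the union of these three cliques.

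Choose independent uniform states $\sigma_u\in\{0,\dots,q-1\}$. The set $S_0$ contains $u_{\sigma_u}$ whenever $\sigma_u>0$, and $e_{\sigma_u\sigma_v}$ for every edge. It is independent and satisfies properties 1, 2 and 4.

*Property 3.* Let a separation break $e$. If it omits all $e_{ij}$, the probability is 0. Otherwise exactly one of its sets, say $X$, meets their clique. As $e$ is broken, we may assume that $X$ misses $K_u$. Suppose two outcomes, with values $i<i'$ of $\sigma_u$, both avoid the omitted vertices of $L_e$. Then some $e_{ij}$ lies in $X$ and its neighbour $u_{i'}$ lies in another set of the separation, which is impossible. So the probability is at most $1/q$.

*Chordality.* We give a perfect elimination order. The counters are simplicial and are removed first. For a leaf $v$ of $B$ with edge $e=uv$, remove $v_1,\dots,v_{q-1}$ in this order, and then the $e_{ij}$ in order of decreasing $i$. At its removal, each vertex has a clique as its neighbourhood. Repeat with $B-v$ until only disjoint cliques remain.

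*Size.* We have $m=\Theta(h^22^{h/2})$ and $m2^h\le n=2^{\Theta(h)}\le Q$. Since $\log_2\lambda\ge h/4$,

$$\big(2^h/(14m)\big)^{\log_2\lambda}\ge2^{(1-o(1))h^2/8}\ge Q.$$

Theorem 2 gives size $\Omega(Q^2/(m8^h))=\Omega(P^2/n^3)$, and $\log P=\Theta(h^2)=\Theta(\log^2n)$. □

## 6 A Gap Between Linear and Quadratic Size

Any class with programs of size $(nP)^{O(1)}$ has programs of size $n^{O(1)}P^2$. Indeed, the pruned programs for unit profits and all targets together produce exactly the independent sets. For other profits, replace each of their gates by an array, merging arrays at the $+$ gates. We now show that for many classes the exponents between 1 and 2 are not needed either.

**Theorem 5** *Let a graph class admit programs of size $O(n^aP^{2-\delta})$ for some constants $a\ge0$ and $0<\delta\le1$.*

1. *If the class is closed under replacing a vertex by a clique of twins, then it admits programs of size $n^{O(1)}P$.*
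2. *If the class has bounded degree, then its graphs have pathwidth $O(\log n)$.*

*Conversely, every class of pathwidth $O(\log n)$ admits programs of size $n^{O(1)}P$.*

Part 1 asserts the existence of the programs, not an efficient construction. The proof of the theorem needs two lemmas.

**Lemma 5** *Let some item sets be called large, so that supersets of large sets are large and sets of at most one item are not. Suppose a derivation meets no separation with three large sets. Then there is a chain $\emptyset=W_0\subseteq\dots\subseteq W_l=V$ such that:*

- *each $W_i$ with $0<i<l$ is a union of at most two sets $X_g$ with $g$ in the derivation;*
- *each $W_i\setminus W_{i-1}$ is covered by one set that is not large, together with the vertices omitted by one separation met by the derivation.*

**Proof:** First suppose that no $+$ gate of the derivation has two inputs with large sets $X_{g'},X_{g''}$. Descend from the output to an input, always leaving aside an input whose set is not large. The sets $X_g$ on this path, in reverse order, form the chain between $\emptyset$ and $V$.

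Otherwise take a gate $g$ with two such inputs $g',g''$. Then $Y_g$ is not large. At and below $g'$ and $g''$ all sets $Y$ are large, so we can descend from both gates as before. Use the chain ending in $X_{g'}$, then the chain ending in $X_{g''}$ with $X_{g'}$ added to each member, and finally $V$. □

**Lemma 6** *For a fixed integer $r\ge1$ and large $n$ put $L=2\lceil r\log_{4/3}n\rceil$. There are profits in $\{1,\dots,n^{r+4}\}$ for $n$ items such that a uniformly random subset of any $2L$ items attains each profit with probability at most $n^{-r}$.*

**Proof:** Choose the profits independently and uniformly. Fix $L$ items and reveal their profits one at a time. Let $\mu$ be the profit distribution of a random subset of the revealed items, and $\chi=\sum_x\mu(x)^2$. A new profit $p$ changes $\chi$ to

$$\tfrac12\Big(\chi+\sum_x\mu(x)\mu(x+p)\Big).$$

The inner sum is at most $\chi$. Its total over all $p$ is at most 1, so it exceeds $\chi/2$ for at most $2/\chi$ values of $p$. Thus $\chi$ never grows, and while $\chi>n^{-r}$ it fails to shrink by a factor $\frac34$ with probability at most $2n^{-4}$.

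Ending with $\chi>n^{-r}$ requires $L/2$ failures, which has probability at most $2^L(2n^{-4})^{L/2}<n^{-L}$. Some choice of profits therefore gives $\chi\le n^{-r}$ for all sets of $L$ items. For $2L$ items, apply the Cauchy–Schwarz inequality to two halves. □

**Proof of Theorem 5:** The converse statement is the usual dynamic program along a path decomposition, which has no join. For the two parts let $G$ be a graph of the class with vertices $1,\dots,n$, where $n$ is large.

*Part 1.* Choose an integer $r$ with $\delta r>2a+6$ and a prime $M$ with $n<M\le2n$. Replace each vertex $v$ by a clique of items $(v,t)$, $0\le t<M$, with profits

$$1+\sum_{j=0}^{r-1}(tv^j\bmod M)(rM)^j.$$

For any $r$ distinct vertices, the total profit of one item from each clique determines these items. Indeed, after subtracting $r$ there are no carries in base $rM$, and the digits give a Vandermonde system modulo $M$.

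The new instance has at most $M^2$ items and total profit $O(M^{r+2})$. Its programs for all targets together have $O(M^{2a+(r+2)(3-\delta)})=o(M^{3r})$ gates.

Fix an independent set $S$ of $G$, and form $S'$ by choosing an item independently and uniformly from the clique of each of its vertices. Call a set large if it contains at least $r$ items of $S'$. Each clique meets at most one set of a given separation, so the separation determines how $S$ is divided if $S'$ fits. Select $r$ vertices in each of the three parts and condition on all other choices. This shows that $S'$ fits with three large sets with probability at most $M^{-3r}$. Hence Lemma 5 applies to the derivation of some $S'$ in the program for target $p(S')$.

In the resulting chain, $S'\cap(W_i\setminus W_{i-1})$ has fewer than $r$ items. It has no neighbour in $W_{i-1}$, because $S'\setminus X_g\subseteq Y_g$ for every gate $g$ of the derivation.

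Let $\mathcal W$ consist of $\emptyset$, $V(G)$, and the projections to $G$ of all sets $X_g\cup X_{g'}$ from these programs. This family has polynomial size and does not depend on $S$. A *step* is a triple $(W',D,W)$ with $W'\subsetneq W$ in $\mathcal W$, where $D\subseteq W\setminus W'$ is independent, has fewer than $r$ vertices, and has no neighbour in $W'$.

Along any sequence of steps from $\emptyset$ to $V(G)$, the sets $D$ are disjoint and their union is independent. Every independent set arises in this way, by projecting its chain and dropping repeated members. For arbitrary profits on $G$ we can therefore use

$$f_\emptyset=(0,\infty,\dots,\infty),\qquad f_W(d)=\min_{(W',D,W)}\{f_{W'}(d-p(D))+w(D)\}.$$

Then $z_d=\min_{d'\ge d}f_{V(G)}(d')$, and the size is $O(|\mathcal W|^2n^rP)$.

*Part 2.* Let $\Delta$ bound the degrees. Choose $r$ with $\delta r>a+15$ and use the profits of Lemma 6. The programs for all targets together have $O(n^{a+(r+5)(3-\delta)})=o(n^{3r})$ gates.

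Mark each vertex independently with probability $\frac12$. Let $I$ be the set of marked vertices with no marked neighbour, and let $S$ be a uniformly random subset of $I$. Any $K$ vertices include at least $K/(\Delta^2+1)$ at pairwise distance at least three. These belong to $I$ independently, each with probability at least $2^{-\Delta-1}$. By Chernoff's bound we can choose $K=O(\log n)$ so that any given $K$ vertices include $2L$ vertices of $I$ and a vertex of $S$, except with probability $n^{-3r}$.

Call a set large if it has at least $K$ vertices. If a separation omits a large set, or has three large sets, then $S$ fits it with probability $O(n^{-3r})$. In the latter case this follows by conditioning on $I$ and applying Lemma 6 in each of the three sets. So some derivation meets no separation of either kind.

Take its chain from Lemma 5. Then $|W_i\setminus W_{i-1}|<2K$. The neighbours of $X_g$ outside $X_g$ are omitted by $(X_g,\emptyset,Y_g)$, so $W_i$ has fewer than $2K$ outside neighbours. The bags consisting of $W_i\setminus W_{i-1}$ and the outside neighbours of $W_i$ form a path decomposition of width less than $4K$. □

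## 7 Approximation Results

The approximation schemes of [9] are derived from the exact algorithms by rounding profits, and so they inherit a factor $1/\varepsilon^2$. Call a $(\min,+)$ circuit *$\varepsilon$-approximate* if its output lies between $z_{(1-\varepsilon)d}(w)$ and $z_d(w)$ for all $w\ge0$.

**Theorem 6** *Chordal conflict graphs admit $\varepsilon$-approximate circuits of size $n^{O(1)}/\varepsilon^2$, but not of size $n^{O(1)}/\varepsilon^{2-\delta}$ for any fixed $\delta>0$.*

**Proof:** For $d>0$ use the profits $\lceil n\min\{p_j,d\}/(\varepsilon d)\rceil$ and the target $\lceil n/\varepsilon\rceil$. Every set of original profit at least $d$ reaches this target, and every set reaching it has original profit at least $(1-\varepsilon)d$. The new total profit is $O(n^2/\varepsilon)$, so the program of [9] gives the upper bound.

For $\varepsilon=1/(P+1)$ an $\varepsilon$-approximate circuit is exact, and Theorem 4 gives the lower bound. □

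## References

[1] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[2] J.A. Ellis, I.H. Sudborough, and J.S. Turner. The vertex separation and search number of a graph. *Information and Computation*, 113:50–79, 1994.

[3] P. Hrubeš and A. Yehudayoff. On isoperimetric profiles and computational complexity. In *Proceedings of ICALP*, 2016.

[4] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29:874–897, 1982.

[5] S. Jukna. Lower bounds for tropical circuits and dynamic programs. *Theory of Computing Systems*, 57:160–194, 2015.

[6] K. Kluk and J. Nederlof. Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width. In *Proceedings of ICALP*, 2026. arXiv:2512.23121.

[7] T. Korhonen. Lower bounds on dynamic programming for maximum weight independent set. In *Proceedings of ICALP*, 2021. arXiv:2102.06901.

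[8] S. Kumabe, T. Maehara, and R. Sin'ya. Linear pseudo-polynomial factor algorithm for automaton constrained tree knapsack problem. arXiv:1807.04942, 2018.

[9] U. Pferschy and J. Schauer. The knapsack problem with conflict graphs. *Journal of Graph Algorithms and Applications*, 13(2):233–249, 2009.

[10] U. Pferschy and J. Schauer. Approximation of knapsack problems with conflict and forcing graphs. *Journal of Combinatorial Optimization*, 33:1300–1323, 2017.

[11] I. Razgon. On the read-once property of branching programs and CNFs of bounded treewidth. *Algorithmica*, 75:277–294, 2016.
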